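# A Greedy Algorithm Agnostically Learns Tree Ensembles for Smoothed Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted votes of many shallow decision trees are among the most widely used predictors. Finding a predictor as good as the best such vote appears hard: for trees of depth $q$ and excess error $\epsilon$, statistical query algorithms need $n^{\Omega(q/\epsilon^2)}$ time, even under the uniform distribution. We prove that a small random perturbation of the input biases removes both $q$ and $\epsilon$ from the exponent. For a smoothed product distribution and arbitrary labels, a greedy algorithm uses random examples to come within $\epsilon$ of the best weighted vote of $s$ trees of depth $q$. It runs in time $K\cdot(n+s)^7$, where $K$ is very large but independent of $n$ and $s$. The same holds for every Boolean function of a fixed number of sparse polynomial threshold functions. The main tool is a dimension-free staircase property, which every bounded function acquires after smoothing.

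## 1 Introduction

Decision trees are rarely used one at a time. In practice one takes a weighted vote of many shallow trees, and fits it to labels that no such vote explains exactly. The natural goal is therefore agnostic: to predict almost as well as the best ensemble.

In the worst case this goal seems out of reach, even with independent features. Let the input be uniform on $\{0,1\}^n$, and let the label be the parity of $qt$ unknown bits, with $t$ odd. A majority of $t$ trees of depth $q$ has correlation $\Omega(1/\sqrt t)$ with this label. By the lower bound for parities [4], statistical query algorithms therefore need $n^{\Omega(q/\epsilon^2)}$ time to reach excess error $\epsilon$. For $q=1$ this reduction appears in [17].

Brutzkus, Daniely and Malach [5] showed that parities stop being an obstacle to greedy learning once the biases are slightly perturbed: ID3 then learns every junta on $\log n$ variables. They conjectured the same for trees of logarithmic depth. Blanc, Lange, Qiao and Tan [3] refuted the conjecture, and showed that the junta guarantee does not survive a slight corruption of the labels. The question behind the conjecture remains: how much can be learned by greedily following correlations, once the distribution is smoothed?

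We show that whole ensembles can be learned in this way, with no assumption on the labels. Our algorithm repeatedly extracts a few features from its own current hypothesis. It then looks for a correlation between its residual and a product of these features with at most two new ones. We prove that after smoothing, every hypothesis at which this search stops is nearly optimal.

**Related Work.** The smoothed model is due to Kalai and Teng [19], who learned decision trees in it. Kalai, Samorodnitsky and Teng [18] learned DNF formulas, and agnostically learned a single polynomial-size tree. Feldman's approach [15] also covers noiseless polynomial thresholds of small weight. In the agnostic setting these Fourier methods pay for the spectral norm of an approximation to the competitor. For a vote of $s$ trees, this is a power of $s$ that grows with $1/\epsilon$. Polynomial regression [17, 2] needs no smoothing, but its exponent also grows with $1/\epsilon$.

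More recently, Chandrasekaran and Klivans [7] extended smoothed junta learning to Markov random fields. Cornacchia, Mikulincer and Mossel [9] showed that a random shift makes single-index models and juntas easy for gradient methods. Neither work allows arbitrary labels. A different notion of smoothed learning [8] weakens the benchmark, whereas we compete with the true optimum.

For Gaussian inputs, Diakonikolas et al. [12] use membership queries to agnostically learn functions of a few linear forms, with a fixed exponent. The score of an ensemble is a nonlinear feature, and much less is known in that case. Diakonikolas et al. [13] recently learned noiseless intersections of $k$ quadratic thresholds, for fixed accuracy, in time $n^{O(k)}$. They also proved that statistical query algorithms need $n^{\Omega(k)}$. In our model the exponent is independent of $k$.

We borrow several tools. The procedure Grow below is the feature construction of [19, 18]. Influence matrices are used in [12], and subspaces are grown from low-degree moments in [11]. The passage from small residual correlations to small loss is the calibrated multiaccuracy argument of [16]. The term *staircase* comes from [1].

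### 1.1 Problem Setting

**Smoothed Distributions.** For $p\in(0,1)^n$, let $\mathcal D_p$ be the law of $(x,y)$, where $x\sim\prod_i\mathrm{Bernoulli}(p_i)$ and $y\in[-1,1]$. The conditional law of $y$ given $x$ is arbitrary. As in [18], it is fixed before $p$ is drawn. We write $f(x)=\mathbb E[y\mid x]$.

Following [5], $\mathcal D_p$ is a *smoothed $(\alpha,c)$-distribution* if $p_i=\hat p_i+\Delta_i$, where $\hat p_i\in[\alpha+c,1-\alpha-c]$ is arbitrary and the $\Delta_i$ are independent and uniform on $[-c,c]$. The vector $p$ is drawn once. The learner sees only independent examples from $\mathcal D_p$.

**The Algorithm.** The algorithm first computes the empirical mean $\mu$ of the inputs, truncated to $[\alpha,1-\alpha]^n$. Put
$$\sigma_i=\sqrt{\mu_i(1-\mu_i)},\qquad z_i=\frac{x_i-\mu_i}{\sigma_i},\qquad z_A=\prod_{i\in A}z_i,\qquad \hat g(A)=\mathbb E[gz_A].$$
Expectations over $(x,y)$ refer to $\mathcal D_\mu$ unless marked otherwise. A vector $u$ indexed by sets defines the polynomial $u(z)=\sum_Au_Az_A$.

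Let $D_ig=\sigma_i(g|_{x_i=1}-g|_{x_i=0})$ and $D_A=\prod_{i\in A}D_i$. The *influence matrix* of $g$ is
$$\Gamma_g(A,A')=\mathbb E[D_Ag(x)\,D_{A'}g(x')],$$
where $x'$ is obtained from $x$ by resampling each coordinate with probability $1/2$. We use it only for the current hypothesis, so it can be estimated without labels.

Given a score on sets, $\mathrm{Grow}(\mathrm{score})$ starts from the family $\{\emptyset\}$. For $a=1,\dots,q$, it adds every set of size $a$ that extends a member by one element and has score at least $\lambda/s$. We write $\mathrm{clip}$ for truncation to $[-1,1]$, and put $\mathrm{sign}(0)=1$.

> **Algorithm 1** (integer parameters $q,s,d,m$; real parameters $\tau,\lambda,\gamma$)
>
> Set $\Omega_f=\mathrm{Grow}(A\mapsto\hat f(A)^2)$ and $g=0$. Repeat:
>
> 1. Set $\Omega=\Omega_f\cup\mathrm{Grow}(A\mapsto2^{-|A|}\Gamma_g(A,A))$.
> 2. For $1\le a\le q$ and $1\le j\le m$, let $\Omega_{a,j}=\{A\in\Omega:|A|=a,\ \Gamma_g(A,A)\ge 1/(js)\}$. Take the top $j$ orthonormal eigenvectors of the submatrix of $\Gamma_g$ on $\Omega_{a,j}$, or all of them if there are fewer. Let $\mathcal V$ be the set of all vectors so obtained.
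> 3. The *candidates* are $g$, $\mathrm{sign}(g)$, and all products $Q\,Q'\,v_1(z)\cdots v_l(z)$. Here $0\le l\le d$, each $v_i\in\mathcal V$, and $Q,Q'$ are unit-norm combinations of $\{z_A\}_{A\in\Omega}$. Find a candidate $\phi$ maximizing $|\mathrm{Gain}(\phi)|$, where $\mathrm{Gain}(\phi)=\mathbb E[(y-g)\phi]$.
> 4. If $|\mathrm{Gain}(\phi)|\le\tau/2$, return $g$. Otherwise set $g\leftarrow\mathrm{clip}\big(g+\gamma\,\mathrm{sign}(\mathrm{Gain}(\phi))\,\phi\big)$.

In the algorithm, all expectations are replaced by empirical averages. For fixed $v_1,\dots,v_l$, the best $Q,Q'$ are the top singular vectors of an $|\Omega|\times|\Omega|$ matrix. We count real arithmetic operations, and charge cubic time for a spectral decomposition.

**Learning Ensembles.** An *$(s,q)$-polynomial* is a multilinear polynomial of degree at most $q$ with at most $s$ monomials and arbitrary real coefficients. A weighted sum of $t$ trees of depth $q$ is a $(4^qt,q)$-polynomial. A *$(k,s,q)$-vote* is a function
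$$h=G(\mathrm{sign}\,P_1,\dots,\mathrm{sign}\,P_k),$$
where the $P_i$ are $(s,q)$-polynomials and $G:\{\pm1\}^k\to\{\pm1\}$ is arbitrary. For labels in $\{\pm1\}$, we write $\mathcal L_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne y]$.

### 1.2 Results

We prove one guarantee for regression and one for classification. In both, the probability is over $p$, the examples and the algorithm's randomness. The competitor $h$ may be chosen after $p$ is drawn.

**Learning Lipschitz Functions of Ensembles.** The first result concerns networks of any width whose units are Lipschitz functions of a few ensemble scores.

**Theorem 1.** *Fix $\alpha,c,\epsilon,\delta,L>0$ and integers $q,k\ge1$. There is a constant $K$ such that the following holds for all $n,s$ and all labels. Given examples from a smoothed $(\alpha,c)$-distribution $\mathcal D_p$, Algorithm 1 with suitable parameters runs in time $K(n+s)^7$. With probability at least $1-\delta$, its output satisfies*
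$$\mathbb E_{\mathcal D_p}(y-g)^2\le\mathbb E_{\mathcal D_p}(y-h)^2+\epsilon$$
*for every $h=\sum_jb_j\psi_j(P_{j1},\dots,P_{jk})$. Here $\sum_j|b_j|\le L$, each $\psi_j:\mathbb R^k\to[-1,1]$ is $L$-Lipschitz, and each $P_{ji}$ is an $(s,q)$-polynomial of variance at most $1$ under $\mathcal D_p$.*

**Learning Votes.** Our main result needs no margin and no bound on the weights.

**Theorem 2.** *Fix $\alpha,c,\epsilon,\delta>0$ and integers $q,k\ge1$. There is a constant $K$ such that the following holds for all $n,s$ and all labels in $\{\pm1\}$. Given examples from a smoothed $(\alpha,c)$-distribution $\mathcal D_p$, Algorithm 1 with suitable parameters runs in time $K(n+s)^7$. With probability at least $1-\delta$, its output satisfies*
$$\mathcal L_{\mathcal D_p}(\mathrm{sign}\,g)\le\mathcal L_{\mathcal D_p}(h)+\epsilon\qquad\text{for every }(k,s,q)\text{-vote }h.$$

For $k=1$ this covers weighted votes of trees. For $q=1$ it agnostically learns halfspaces, and all functions of $k$ halfspaces, in time $O(n^7)$ for every fixed accuracy. For $s=(n+1)^q$ it agnostically learns all functions of $k$ polynomial thresholds of degree $q$, in time $O(n^{7q})$.

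We have not optimized the exponent $7$. Our proof gives only a tower-type bound on $K$, including in its dependence on $1/c$ and $1/\delta$. The theorems thus concern fixed depth, and do not subsume the results of [5, 18] on a single junta or tree of logarithmic depth. The learner is improper.

### 1.3 Open Question

The main question left open is quantitative.

**Open Question 1.** For fixed $\alpha,c,\delta$, does Theorem 2 hold with $K=2^{\mathrm{poly}(q,k,1/\epsilon)}$?

Our analysis uses only the conditions that hold when the algorithm stops. It may therefore apply to other local search methods.

**Open Question 2.** Does gradient descent on a standard neural network achieve the guarantee of Theorem 1?

## 2 Proofs

### 2.1 General Approach

We fix $q,\alpha,c$. A *constant* may depend on these and on the parameters quantified at the start of a statement. It never depends on $n,s,f,\hat p$ or $\mu$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a matrix or array.

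Rewriting a polynomial in the variables $z$ multiplies its number of monomials by at most $2^q$. We therefore replace $s$ by $2^qs$, and count monomials in $z$ from now on.

We use three standard facts about a multilinear polynomial $P$ of degree at most $j$.

- **Hypercontractivity** [21, Theorem 10.21]. If $\mu\in[\alpha,1-\alpha]^n$ and $t\ge2$, then $\|P\|_{L^t}\le C(j,t,\alpha)\|P\|_{L^2}$.
- **Anti-concentration** [6]. Under any log-concave probability measure, $\Pr[|P|<t\|P\|_{L^2}]\le O(jt^{1/j})$.
- **Invariance** [20, Theorem 2.1]. Suppose that $P(z)$ has variance $1$, and that $\mathrm{Inf}_i(P):=\mathbb E(D_iP)^2\le\kappa$ for all $i$. Then replacing $z$ by a standard Gaussian vector changes the distribution function of $P$ by at most $C(j,\alpha)\kappa^{1/(8j)}$.

A *block* of degree $a\in\{1,\dots,q\}$ is a vector $u$ indexed by the $a$-subsets of $[n]$, with $|u|\le1$. It is *$s$-sparse* if it has at most $s$ nonzero entries. Let $D_u=\sum_Au_AD_A$, and define
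$$g[u_1,\dots,u_l]=\mathbb E[D_{u_1}\cdots D_{u_l}g]=\sum_{A_1,\dots,A_l\text{ disjoint}}u_{1,A_1}\cdots u_{l,A_l}\,\hat g(A_1\cup\dots\cup A_l).$$
Let $\|g\|_{J,s}$ be the maximum of $|g[u_1,\dots,u_l]|$ over all $l\ge0$ and all $s$-sparse blocks of total degree at most $J$. Let $\|g\|_J$ be the same maximum with no sparsity constraint. By Cauchy–Schwarz,
$$\|g\|_J^2\le J!\sum_{|A|\le J}\hat g(A)^2.\tag{1}$$

Our aim is to show that the residual $r=f-g$ has small norm $\|r\|_{d,s}$. We first record what holds when the algorithm stops.

Fix $d\ge q$ and put $C_0=2^{q+1}\sqrt{2^dd!}$. We call $g$ *$(m,\tau)$-stuck* if there are a family $\Omega\ni\emptyset$ and a set $\mathcal V$ of blocks with the following properties.

- **(S1)** Every $ms$-sparse block $u$ that vanishes on $\Omega$ satisfies $\|D_ur\|_{d-\deg u}\le\tau$.
- **(S2)** For all integers $1\le M\le j\le m$, every $Ms$-sparse block is a sum $v+u^\circ$ of two $2^{q+2}js$-sparse blocks. Here $v$ is a combination of at most $j$ members of $\mathcal V$ with coefficients in $[-1,1]$, and $\|D_{u^\circ}g\|_d\le C_0\sqrt{M/j}$.
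- **(S3)** Every candidate $\phi$ built from $g,\Omega,\mathcal V$ satisfies $|\mathbb E[r\phi]|\le\tau$.

We refer to $u^\circ$ as the *new part* of the block. The hypothesis barely depends on it.

**Lemma 1.** *For all $d\ge q$, $m$, $\tau$ and $\delta$, there are constants $\lambda,\gamma,K$ such that, with probability at least $1-\delta$, we have $|\mu-p|\le\tau$ and Algorithm 1 returns an $(m,\tau)$-stuck function within time $K(n+s)^7$.*

We halt the algorithm if it exceeds this time bound. The next lemma compares the products tested by the algorithm with the brackets defined above.

**Lemma 2.** *For every $d$ there is a constant $C_1\ge1$ such that, for every function $r$ and all $s$-sparse blocks $u_1,\dots,u_l$ of total degree $J\in\{1,\dots,d\}$,*
$$\big|\mathbb E[r\,u_1(z)\cdots u_l(z)]-r[u_1,\dots,u_l]\big|\le C_1\|r\|_{J-1,s}.$$

The algorithm never tests products of three or more new parts. The following lemma shows that it does not need to. It says that two blocks that are invisible below degree $J$ cannot first appear together at degree $J$, in a product with further factors.

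**Lemma 3 (staircase lemma).** *For all $J,\eta,\delta$ there are a constant $\tau>0$ and a constant integer $\Lambda\ge1$ with the following property. For every $s$, with probability at least $1-\delta$ over $p$, the statement below holds for every $\mu\in[\alpha,1-\alpha]^n$ with $|\mu-p|\le\tau$.*

*Let $u,v,w_1,\dots,w_l$, with $l\ge1$, be any $s$-sparse blocks of total degree $J$. If*
$$\|D_uf\|_{J-1-\deg u,\ \Lambda s}\le\tau\qquad\text{and}\qquad\|D_vf\|_{J-1-\deg v,\ \Lambda s}\le\tau,$$
*then $|f[u,v,w_1,\dots,w_l]|\le\eta$.*

The analyses in [5, 18, 19] apply anti-concentration to one fixed Fourier coefficient at a time. Here $u$ and $v$ may depend on $p$ arbitrarily, and they range over a set of unbounded dimension. A different argument is therefore needed.

Together, the three lemmas turn the local stopping condition into a global guarantee.

**Theorem 3.** *For all $d\ge q$, $\eta$ and $\delta$, there are constants $m,\tau,\lambda,\gamma,K$ such that, with probability at least $1-\delta$, Algorithm 1 returns within time $K(n+s)^7$ a function $g$ for which*
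$$\|r\|_{d,s},\quad|\mathbb E[rg]|,\quad|\mathbb E[r\,\mathrm{sign}\,g]|,\quad|\mu-p|$$
*are all at most $\eta$.*

*Proof.* Put $\eta_d=\eta$ and $M_d=1$. For $J=d,\dots,1$, make the following choices in order.

- Take $\tau_J\le2^{-J}\eta_J$ and $\Lambda_J$ from Lemma 3, with accuracy $2^{-J-1}\eta_J$ and failure probability $\delta/(2d)$.
- Take an integer $j_J\ge M_J$ with $C_0\sqrt{M_J/j_J}\le\tau_J/2$.
- Put $M'_J=2^{q+2}j_J$, $M_{J-1}=\Lambda_JM'_J$ and $\eta_{J-1}=\min\{\tau_J/2,\ 2^{-J-1}\eta_J/C_1\}$.

Finally, let $m=M_0$ and $\tau=\eta_0/(m^d+2)$. Apply Lemma 1 with failure probability $\delta/2$, and apply Lemma 3 for each $J$ at sparsity $M'_Js$. All their conclusions hold with probability at least $1-\delta$. The last three bounds of the theorem follow at once.

We show by induction that $\|r\|_{J,M_Js}\le\eta_J$. For $J=0$ this is (S3) with $\phi=1$.

For the inductive step, it suffices to consider $M_Js$-sparse blocks $u_1,\dots,u_l$ of total degree exactly $J$. Split each block by (S2) with $j=j_J$. This writes $r[u_1,\dots,u_l]$ as a sum of at most $2^J$ brackets of $M'_Js$-sparse blocks. We bound each bracket by $2^{-J}\eta_J$.

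Suppose first that the bracket contains at most two new parts. Restricting them to $\Omega$ costs at most $2\tau$, by (S1). Passing to the ordinary product costs at most $C_1\eta_{J-1}$, by Lemma 2. That product is a combination of at most $m^d$ candidates, with coefficients in $[-1,1]$. By (S3), the bracket is at most
$$(m^d+2)\tau+C_1\eta_{J-1}\le2^{-J}\eta_J.$$

Suppose now that the bracket contains at least three new parts, and let $u,v$ be two of them. Since $f=r+g$,
$$\|D_uf\|_{J-1-\deg u,\ M_{J-1}s}\le\|r\|_{J-1,M_{J-1}s}+\|D_ug\|_d\le\tau_J,$$
and the same holds for $v$. By Lemma 3, the corresponding bracket of $f$ is at most $2^{-J-1}\eta_J$. By (S2), the bracket of $g$ is at most $\tau_J/2\le2^{-J-1}\eta_J$. ∎

We prove Lemmas 1 and 2 in Section 2.2, and Lemma 3 in Section 2.3. Sections 2.4 and 2.5 derive Theorems 1 and 2 from Theorem 3.

### 2.2 Proof of the basic lemmas

Let $F$ be the multilinear extension of $f$, and let $\partial_A=\prod_{i\in A}\partial_i$. Then $\hat f(A)=\sigma_A\,\partial_AF(\mu)$, where $\sigma_A=\prod_{i\in A}\sigma_i$. Put $\sigma_0=\sqrt{\alpha(1-\alpha)}$.

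For sizes $a_1,\dots,a_l$ with sum $j$, consider the array $T(p)=(\partial_{A_1}\cdots\partial_{A_l}F(p))_{|A_i|=a_i}$. Parseval's identity under $\mathcal D_p$ gives
$$\|T(p)\|\le B_j:=\sqrt{j!}\,\sigma_0^{-j}\qquad\text{for all }p\in[\alpha,1-\alpha]^n.\tag{2}$$
The Jacobian of $T$ is an array of the same kind, so $T$ is $B_{j+1}$-Lipschitz.

Let $c/\ell$ be an integer. To *localize at scale $\ell$* means to partition the range of $p$ into cubes of side $2\ell$, and to condition on the cube containing $p$. Then $p=p^0+\ell\xi$, where $p^0$ is fixed and $\xi$ is uniform on $[-1,1]^n$.

Let $G(\xi)$ be multilinear with values in a Euclidean space, and let $G^{\ge j}$ be its part of degree at least $j$. Then
$$\mathbb E_\xi\|G^{\ge j}\|^2\le\sum_{|A|=j}\mathbb E_\xi\|\partial_AG\|^2.\tag{3}$$
Indeed, a squared coefficient of degree $t\ge j$ has weight $3^{-t}$ on the left and $\binom tj3^{j-t}$ on the right.

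Finally, the $\chi^2$-divergence between $\mathcal D_p$ and $\mathcal D_\mu$ is at most $\exp(|p-\mu|^2/\sigma_0^2)-1$. If $|p-\mu|\le1$, Cauchy–Schwarz therefore gives, for every $\phi(x,y)$,
$$|\mathbb E_{\mathcal D_p}\phi-\mathbb E\phi|\le C|p-\mu|(\mathbb E\phi^2)^{1/2},\qquad\mathbb E_{\mathcal D_p}\phi^2\le C(\mathbb E\phi^4)^{1/2}.\tag{4}$$
The same holds with $p$ and $\mu$ exchanged.

The key step in [5] is that a relevant variable of a junta becomes correlated with the label after smoothing. We need a version for arbitrary labels. For $1\le|A|\le q$, define
$$I_p(A)=\Big(\sum_{S\supseteq A,\ |S|\le d}(\partial_SF(p))^2\Big)^{1/2}.$$

**Lemma 4.** *For all $d\ge q$, $\theta$ and $\delta$, there is a constant $\kappa>0$ such that, with probability at least $1-\delta$, every $\mu\in[\alpha,1-\alpha]^n$ with $|\mu-p|\le\kappa^2$ satisfies $|e_\mu|\le\theta$, where*
$$e_\mu(A)=\big(I_\mu(A)-|\partial_AF(\mu)|/\kappa\big)_+.$$

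*Proof.* Localize at scale $\ell$, and put $\kappa=t(\ell/\sqrt3)^d$ for some $t\in(0,1)$. Write $\partial_AF(p^0+\ell\xi)=G_A+G'_A$, where $G_A$ is the part of degree at most $d$ in $\xi$.

We have $\|G_A\|_{L^2}\ge(\ell/\sqrt3)^dI_{p^0}(A)$. By anti-concentration, the event $|G_A|<\kappa I_{p^0}(A)$ has probability at most $Ct^{1/d}$. Moreover,
$$e_p(A)\le|I_p(A)-I_{p^0}(A)|+I_{p^0}(A)\,\mathbf 1\big[|G_A|<\kappa I_{p^0}(A)\big]+|G'_A|/\kappa.$$
By (2) and (3),
$$\mathbb E_\xi|I_p-I_{p^0}|^2\le C\ell^2,\qquad|I_{p^0}|^2\le C,\qquad\sum_A\mathbb E_\xi (G'_A)^2\le C\ell^{2d+2}.$$
Hence $\mathbb E_\xi|e_p|^2\le C(\ell^2+t^{1/d}+\ell^2/t^2)$, with $C$ independent of $t$ and $\ell$.

Choose $t$, and then $\ell$, small enough. By Markov's inequality, $|e_p|\le\theta/2$ with probability at least $1-\delta$. The Lipschitz bound following (2) gives $|e_\mu-e_p|\le C|\mu-p|/\kappa\le C\kappa\le\theta/2$. ∎

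*Proof (of Lemma 1).* Let $\zeta=\zeta_0/s$, where the constant $\zeta_0>0$ is chosen last. Assume for now that $|\mu-p|\le\zeta$, and that every score, matrix entry and scalar gain is estimated within $\zeta$ of its value under $\mathcal D_\mu$. We take the estimate of $\Gamma_g$ to be symmetric.

*The families.* Define a seminorm by
$$|u|_g^2=u^\top\Gamma_gu=\sum_S2^{-|S|}\widehat{D_ug}(S)^2.$$
By (1), $\|D_ug\|_d\le\sqrt{2^dd!}\,|u|_g$. The score in Step 1 equals $\sum_{S\supseteq A}2^{-|S|}\hat g(S)^2$. It decreases as $A$ grows, and its sum over all $A$ is at most $1$. The scores $\hat f(A)^2$ also sum to at most $1$.

For $\zeta_0\le\lambda/2$, it follows that $|\Omega|\le1+4s/\lambda$. Also, every set of size at most $q$ that Grow omits has a nonempty subset with score below $2\lambda/s$. In particular,
$$\Gamma_g(A,A)\le2^{q+1}\lambda/s\qquad\text{for }A\notin\Omega,\ |A|\le q.\tag{5}$$
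We take $\zeta_0\le1/(2m)$ so small that $|\Omega|\zeta\le\min\{\tau/4,1/m\}$. This bounds the operator-norm error of every estimated matrix.

*Termination and (S3).* By Hölder's inequality and hypercontractivity, every candidate has $L^2$ norm at most a constant $C_2$. Put $\gamma=\tau/(4C_2^2)$. In an update, the true gain has the estimated sign and has magnitude at least $\tau/4$. Clipping does not increase $|f-g|$. So $\mathbb E(f-g)^2$ drops by at least
$$\gamma\tau/2-\gamma^2C_2^2=\tau^2/(16C_2^2).$$
The algorithm therefore stops after a constant number of rounds, and then (S3) holds.

*Property (S1).* Apply Lemma 4 with failure probability $\delta/3$, and take $\zeta_0\le\min\{\kappa^2,\tau\}$. Put $\omega=\sigma_0^{-q}\sqrt{2\lambda/s}/\kappa$.

A set $A\notin\Omega$ has a nonempty subset $A'$ with $\hat f(A')^2<2\lambda/s$, and hence with $I_\mu(A')\le\omega+e_\mu(A')$. If $I_\mu(A)>2\omega$, then also $I_\mu(A')>2\omega$, and so $I_\mu(A')\le2e_\mu(A')$. Since $\sum_{A\supseteq A'}I_\mu(A)^2\le2^dI_\mu(A')^2$, we obtain
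$$\sum_{A\notin\Omega,\ I_\mu(A)>2\omega}I_\mu(A)^2\le2^{d+2}\theta^2.$$
Let $u$ be an $ms$-sparse block that vanishes on $\Omega$. By (1), (5) and Cauchy–Schwarz,
$$\|D_ur\|_{d-\deg u}\le C\sum_A|u_A|\Big(I_\mu(A)+\sqrt{\Gamma_g(A,A)}\Big)\le C'\big(\theta+\sqrt{m\lambda}/\kappa\big),$$
where $C'$ depends only on $d,q,\alpha$. This is at most $\tau$ if we choose first $\theta$, and then $\lambda\le2^{-q}/m$, small enough.

*Property (S2).* Let $u$ be an $Ms$-sparse block of degree $a$. Let $v$ be its orthogonal projection onto the span of the eigenvectors chosen for $\Omega_{a,j}$, and let $u^\circ=u-v$.

The diagonal entries of $\Gamma_g$ on sets of size $a$ sum to at most $2^q$. They are at least $1/(2js)$ on $\Omega_{a,j}$. Thus $|\Omega_{a,j}|\le2^{q+1}js$, which gives the claimed sparsity.

Outside $\Omega_{a,j}$ the diagonal entries are at most $2/(js)$, by (5) and the accuracy of the estimates. So the part of $u^\circ$ outside $\Omega_{a,j}$ has seminorm at most $\sqrt{2M/j}$. The part inside is orthogonal to the chosen eigenvectors. By Weyl's inequality, its squared seminorm is at most $2^q/j+2/m$. Hence $|u^\circ|_g\le2^{q+1}\sqrt{M/j}$, as required.

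*Estimation.* With $O(ns^2)$ examples we can make $|\mu-p|$ any desired constant fraction of $\zeta$, with probability at least $1-\delta/3$.

The algorithm then estimates $O(s(n+s))$ expectations, each of a variable with bounded fourth moment under $\mathcal D_\mu$. By (4), sampling from $\mathcal D_p$ gives bounded variance, and a bias that is a small fraction of $\zeta$. Use $O(s^3(n+s))$ fresh samples for each expectation. By Chebyshev's inequality and a union bound, all estimates are accurate with probability at least $1-\delta/3$.

The function $g$ is stored as a constant number of updates, so each sample costs $O(n+s)$ time. The total time is $O(s^4(n+s)^3)$, which also covers the spectral decompositions. ∎

*Proof (of Lemma 2).* Write each $u_b(z)$ as a sum over increasing tuples of indices, and expand the product. Group the terms by the partition of the $J$ positions into classes of equal indices. The partition into singletons contributes $r[u_1,\dots,u_l]$.

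Consider any other partition. Fix the distinct values $\mathbf i=(i_1,\dots,i_t)$ of its classes of size at least two. Let $u_b^{\mathbf i}$ be the resulting slice of $u_b$, after deleting the entries whose free indices meet $\mathbf i$. It is a scalar or an $s$-sparse block.

Each class of size at least two contributes a power of some $z_i$. This power equals $a+a'z_i$, with $a,a'$ bounded by a constant. The free indices are distinct and avoid $\mathbf i$. So the contribution of $\mathbf i$ is a bounded combination of $2^t$ brackets of $r$, whose arguments are the slices and some coordinate vectors. Each bracket has total degree at most $J-1$. The contribution is therefore at most
$$C\|r\|_{J-1,s}\prod_b|u_b^{\mathbf i}|.$$
Every index in $\mathbf i$ occurs in at least two slices. Applying Cauchy–Schwarz to one index at a time gives $\sum_{\mathbf i}\prod_b|u_b^{\mathbf i}|\le\prod_b|u_b|\le1$. Summing over the partitions completes the proof. ∎

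### 2.3 The Staircase Lemma

If Lemma 3 fails at $p$, then a certain matrix $H(p)$ has approximate null vectors $u,v$ on which a derivative $W$ of $H$ is large. We first show that this is rare along a line in direction $W$. We then show that the randomness of $p$ moves $H(p)$ in that direction.

Fix $\beta>0$ and a matrix $W$ whose rows and columns are indexed by the sets of two given sizes. Let $Z_\tau$ be the set of matrices $H$ for which there are $s$-sparse blocks $u,v$ such that
$$|u^\top Wv|\ge\beta,\qquad\text{and}\qquad|u^\top Hv'|\le\tau,\quad|u'^\top Hv|\le\tau\quad\text{for all $s$-sparse blocks }u',v'.$$
By compactness, $Z_\tau$ is closed. Every matrix within distance $\tau$ of $Z_\tau$ lies in $Z_{2\tau}$.

**Lemma 5.** *Let $N>4\|W\|^2/\beta^2$ be an integer. For every $H$, the set $\{t\in\mathbb R:H+tW\in Z_\tau\}$ has measure at most $8N^2\tau/\beta$.*

*Proof.* Otherwise, the set contains points $t_1,\dots,t_N$ at pairwise distance at least $4N\tau/\beta$. Let $u_i,v_i$ be witnesses for $t_i$, with signs chosen so that $u_i^\top Wv_i\ge\beta$. For $i\ne j$,
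$$|(t_i-t_j)\,u_i^\top Wv_j|=|u_i^\top(H+t_iW)v_j-u_i^\top(H+t_jW)v_j|\le2\tau.$$
Let $U,V$ be the matrices with columns $u_i$ and $v_i$. Then $U^\top WV$ has diagonal entries at least $\beta$, and off-diagonal entries at most $\beta/(2N)$ in magnitude. Its singular values are therefore at least $\beta/2$. In particular, $U$ and $V$ have full column rank.

Write $U=OT$ and $V=O'T'$, where $O,O'$ have orthonormal columns and $T,T'$ are square. By Hadamard's inequality, $|\det T|,|\det T'|\le1$. The AM–GM inequality for squared singular values now gives
$$(\beta/2)^N\le|\det U^\top WV|\le|\det O^\top WO'|\le(\|W\|^2/N)^{N/2}.$$
This contradicts the choice of $N$. ∎

The derivative $W$ will be taken along a block, through the operator $\partial_w=\sum_Aw_A\partial_A$. If $\deg w>1$, this is not a directional derivative. We handle it by separating the part of $w$ that factors from the part that does not.

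A vector $R$ indexed by $b$-sets is *$\varrho$-regular* if, for each $0<a<b$, the matrix
$$\big(R_{A\cup A'}\,\mathbf 1[A\cap A'=\emptyset]\big)_{|A|=a,\ |A'|=b-a}$$
has operator norm at most $\varrho$. For $b=1$ the condition is empty. This is a form of the eigenregularity of De and Servedio [10]. We need a decomposition that also preserves sparsity.

**Lemma 6.** *For every $\varrho>0$ there is a constant $\Lambda_0$ with the following property. For every $s$-sparse block $w$ of degree $b$, we can write, as operators on multilinear polynomials,*
$$\partial_w=\partial_R+\sum_tc_t\,\partial_{w_{t,1}}\cdots\partial_{w_{t,k_t}}.$$
*Here $R$ is $\varrho$-regular, $|R|\le\sqrt{b!}$ and $\sum_t|c_t|\le\Lambda_0$. Each product involves $k_t\ge2$ blocks, which are $s$-sparse and have total degree $b$.*

*Proof.* Regard $w$ as a tensor $P$ of order $b$ supported on increasing tuples. For $I\subseteq[b]$, call a tensor on the positions $I$ *admissible* if it is supported on the projection of $\mathrm{supp}(P)$ to $I$. Such a tensor has at most $s$ nonzero entries.

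An *atom* on $I$ is a tensor product of admissible unit tensors over a partition of $I$. Let $\nu(X)$ be the least $\ell_1$ norm of the coefficients in a representation of $X$ by atoms.

We claim that contracting an atom on $[b]$ with any unit tensor $Y$ on $[b]\setminus I$ gives a tensor with $\nu\le1$. To see this, take the singular value decomposition of each factor, between its positions inside and outside $I$. This writes the atom as $\sum_j\theta_jX_j\otimes Y_j$, where the $X_j$ are atoms on $I$, the $Y_j$ are orthonormal, and $\sum_j\theta_j^2=1$. The claim follows from $\sum_j|\theta_j\langle Y_j,Y\rangle|\le1$.

Put $\varrho'=\varrho/(b!\,b^b)$, and start with $P'=P$. Suppose that some flattening of $P'$ along a nontrivial split of $[b]$ has top singular value $\theta>\varrho'$, with singular vectors $X,Y$. Then replace $P'$ by $P'-\theta X\otimes Y$, and repeat.

Each step lowers $\|P'\|^2$ by more than $\varrho'^2$, so there are at most $\varrho'^{-2}$ steps. In each step, $\theta X$ is the contraction of $P'$ with $Y$, and vice versa. By the claim, $\nu(X),\nu(Y)\le\nu(P')/\varrho'$. By induction on the steps, the final difference $P-P'$ is a combination of atoms with at least two factors, with $\ell_1$ norm bounded by a constant.

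A tensor $X$ of order $a$ defines the operator $\sum X_{i_1\dots i_a}\partial_{i_1}\cdots\partial_{i_a}$. On multilinear polynomials this equals $\partial_{X^\flat}$, where $X^\flat_A$ is the sum of $X$ over the orderings of $A$. We have $|X^\flat|\le\sqrt{a!}\,\|X\|$, and tensor products correspond to compositions. After rescaling the factors, we obtain the stated identity with $R=(P')^\flat$.

It remains to check regularity. Each matrix in the definition is a submatrix of a sum of $b!$ flattenings of $P'$, with the entries that have repeated indices set to zero. Color $[n]$ uniformly at random with $b$ colors. The indicator that $i_1,\dots,i_b$ are distinct is $b^b$ times the probability that each $i_j$ has color $j$. For a fixed coloring, imposing this event only zeroes out rows and columns. So the operator norm is at most $b!\,b^b\varrho'=\varrho$. ∎

For regular $R$, moving the input along the gradient of the polynomial $R$ moves $H$ in the almost constant direction $\partial_RH(0)$. This lets us apply Lemma 5.

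**Lemma 7.** *Let $1\le b\le q$, $0<\ell<1$ and $B\ge1$. Let $H(\xi)$ be a multilinear matrix-valued function on $[-1,1]^n$ such that*
$$\sum_{|A|=j}\|\partial_AH(\xi)\|^2\le B^2\ell^{2j}\qquad\text{for all $\xi$ and all }1\le j\le b+1.$$
*Let $R$ be an $\ell^{q+1}$-regular vector indexed by $b$-sets, with $|R|\le B$. Define $Z_\tau$ using $W=\ell^{-b}\partial_RH(0)$. Then, for uniform $\xi$,*
$$\Pr[H(\xi)\in Z_\tau]\le C(\ell+\tau\ell^{-2q-1}),$$
*where $C$ depends only on $q,B,\beta$.*

*Proof.* In this proof, expectations are over $\xi$. Put $\kappa=\ell^{q+1}$. Choose a $C^1$ function $\chi:[-1,1]\to[0,1]$ that vanishes at $\pm1$, equals $1$ on $[-1+\kappa,1-\kappa]$, and satisfies $|\chi'|\le2/\kappa$. Let $R(\xi)=\sum_AR_A\xi_A$, and define the vector field $X_i=\chi(\xi_i)\,\partial_iR(\xi)$. With $\omega=b\,3^{1-b}\ell^b$, we claim that
$$\mathbb E|\mathrm{div}X|\le C/\kappa,\qquad\mathbb E\Big\|\sum_iX_i\partial_iH-\omega W\Big\|\le C\ell^{b+1}.\tag{6}$$

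For the first bound, write $\mathrm{div}X=\sum_AR_A\sum_{i\in A}\chi'(\xi_i)\xi_{A\setminus i}$. Since $\mathbb E\chi'(\xi_i)=0$, the terms for different $A$ are orthogonal. Hence $\|\mathrm{div}X\|_{L^2}\le2b|R|/\kappa$.

For the second bound, note that $\mathbb E|\nabla R|^2\le bB^2$, and that $\partial_iR$ and $\partial_iH$ do not depend on $\xi_i$. By Cauchy–Schwarz, replacing $\chi$ by $1$ costs at most $C\kappa$. Applying (3) to $\nabla H$ gives $\mathbb E\|\nabla(H^{\ge b+1})\|^2\le(b+1)B^2\ell^{2b+2}$. So discarding $H^{\ge b+1}$ costs at most $C\ell^{b+1}$.

Now let $H^{(j)}=\sum_{|S|=j}H_S\xi_S$ be the part of $H$ of degree $j\le b$. Substituting $\xi_i^2=\frac13+\bar\xi_i$, we get
$$\sum_i\partial_iR\ \partial_iH^{(j)}=\sum_{A,A',S}\xi_{A\cup A'}\,\bar\xi_S\sum_{I\ne\emptyset}|I|\,3^{1-|I|}\,R_{A\cup S\cup I}\,H_{A'\cup S\cup I}.$$
Here $A,A',S,I$ are pairwise disjoint, $|A\cup S\cup I|=b$ and $|A'\cup S\cup I|=j$. Terms with $|I|=b$ occur only for $j=b$, and they sum to $\omega W$.

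Fix a size $|I|<b$. Up to a constant factor, the inner sum is the $(A\cup S,\,A'\cup S)$ entry of a product of two matrices. The first is formed from $R$, and has operator norm at most $\kappa$ by regularity. The second is formed from the coefficients of $H^{(j)}$, and has Frobenius norm at most $C$. Distinct triples $(A,A',S)$ give distinct entries.

The distinct functions $\xi_{A\cup A'}\bar\xi_S$ are orthogonal and have norm at most $1$. Each arises from at most $4^q$ triples. So these terms have total $L^2$ norm at most $C\kappa$. Since $\kappa\le\ell^{b+1}$, this proves (6).

We may assume that $Z_\tau$ is nonempty. For a matrix $Y$, define
$$\theta(Y)=\big(1-\mathrm{dist}(Y,Z_\tau)/\tau\big)_+,\qquad G(Y)=\int_{-\infty}^0\theta(Y+tW)\,dt.$$
We have $\|W\|\le B^2$. By Lemma 5 applied to $Z_{2\tau}$, the function $t\mapsto\theta(Y+tW)$ vanishes outside a set of measure at most $\Theta\tau$, where $\Theta$ depends only on $B$ and $\beta$. Hence $0\le G\le\Theta\tau$. Since $\theta$ is $1/\tau$-Lipschitz, $G$ is $2\Theta$-Lipschitz.

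The derivative of $G$ in direction $W$ is $\theta$. So, almost everywhere,
$$X\cdot\nabla(G\circ H)\ge\omega\,\theta(H)-2\Theta\Big\|\sum_iX_i\partial_iH-\omega W\Big\|.$$
Each $X_i$ vanishes at $\xi_i=\pm1$, so integration by parts gives $\mathbb E[X\cdot\nabla(G\circ H)]=-\mathbb E[G(H)\,\mathrm{div}X]$. By (6),
$$\omega\Pr[H\in Z_\tau]\le\omega\,\mathbb E\theta(H)\le C\Theta(\tau/\kappa+\ell^{b+1}).$$
Dividing by $\omega$ completes the proof. ∎

*Proof (of Lemma 3).* Write $F_p[u_1,\dots,u_j]=\partial_{u_1}\cdots\partial_{u_j}F(p)$, and put $B=B_{J+1}$. Call a block $u$ *null at $p$* if $|F_p[u,u_1,\dots,u_j]|\le\tau$ whenever the $u_i$ are $\Lambda s$-sparse blocks and the total degree, including that of $u$, is less than $J$. We prove the following for every $l\ge1$.

**Claim$_l$.** *For all $\eta,\delta$ there are constants $\tau,\Lambda$ such that the following holds for every $s$, with probability at least $1-\delta$. If $u,v,w_1,\dots,w_l$ are $s$-sparse blocks of total degree $J$, and $u,v$ are null at $p$, then $|F_p[u,v,w_1,\dots,w_l]|\le\eta$.*

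These claims imply the lemma. Indeed, $f[u_1,\dots,u_j]=F_\mu[\sigma u_1,\dots,\sigma u_j]$, where $(\sigma u)_A=\sigma_Au_A$. This rescaling preserves supports, and $\sigma_0\le\sigma_i\le1$. Passing from $\mu$ to $p$ changes a bracket by at most $B\tau$. So, under the hypothesis of the lemma, $\sigma u$ and $\sigma v$ are null at $p$ with threshold $(\sigma_0^{-J}+B)\tau$. It remains to rescale $\tau,\eta,\delta$ and take a union bound over $l$.

Claim$_l$ is vacuous for $l>J-2$. We use downward induction, and assume the claims for all larger $l$. By a union bound, we may fix the degrees of the $l+2$ blocks. Let $b=\deg w_1$, and let $T(p)$ be the array in (2) for these degrees. Put
$$\eta'=\frac{\eta}{8l},\qquad M=\lceil B^2/\eta'^2\rceil,\qquad\beta=\frac{\eta}{6M^l}.$$

*Step 1: freezing the array.* Localize at a scale $\ell$, to be chosen in terms of these constants. By (2), (3) and Markov's inequality, with probability at least $1-\delta$,
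$$\|T(p)-T(p^0)\|\le B\ell/\sqrt\delta\le\beta/(B+1),\tag{7}$$
provided that $\ell$ is small enough.

*Step 2: reducing to finitely many $w_i$.* For the slot of $w_i$, let $\Omega_i$ be the family of sets whose slice of $T(p^0)$ has norm at least $\eta'/\sqrt s$. Then $|\Omega_i|\le Ms$. Since $w_i$ is $s$-sparse, restricting it to $\Omega_i$ changes $F_{p^0}[u,v,w_1,\dots,w_l]$ by at most $\eta'$.

Next, form the matrix whose rows are the slices indexed by $\Omega_i$. It has at most $M$ singular values above $\eta'$. Projecting $w_i$ onto the span of the corresponding left singular vectors costs at most another $\eta'$.

Do this in all $l$ slots, at a total cost of at most $\eta/4$, and expand in the singular vectors. We obtain at most $M^l$ tuples $(\bar w_1,\dots,\bar w_l)$ of $Ms$-sparse blocks, with coefficients in $[-1,1]$. The tuples depend only on the cube. Since $\beta+\eta/4+3\beta M^l\le\eta$, it suffices by (7) to show that
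$$|F_{p^0}[u,v,\bar w_1,\dots,\bar w_l]|\le3\beta\tag{8}$$
for each tuple and all $s$-sparse $u,v$ that are null at $p$.

*Step 3: the part of $\bar w_1$ that factors.* Apply Lemma 6 to $\bar w_1$ with $\varrho=\ell^{q+1}$, obtaining $R$ and $\Lambda_0$. Each product in the decomposition replaces $\bar w_1$ by at least two $Ms$-sparse blocks.

Apply the claims for larger $l$, with sparsity $Ms$, accuracy $\beta/\Lambda_0$ and total failure probability $\delta$. They concern the unconditioned law of $p$ and hold for all blocks at once, so one application covers every cube and tuple. For small enough $\tau$ and large enough $\Lambda\ge M$, they give
$$|F_p[u,v,\bar w_1-R,\bar w_2,\dots,\bar w_l]|\le\beta.$$
Since $|\bar w_1-R|\le B+1$, (7) bounds the same bracket at $p^0$ by $2\beta$.

*Step 4: the regular part.* For $|A|=\deg u$ and $|A'|=\deg v$, define
$$H(\xi)_{A,A'}=(\partial_A\partial_{A'}\partial_{\bar w_2}\cdots\partial_{\bar w_l}F)(p^0+\ell\xi).$$
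By (2), $H$ satisfies the hypothesis of Lemma 7. The matrix $W$ of that lemma satisfies
$$u^\top Wv=F_{p^0}[u,v,R,\bar w_2,\dots,\bar w_l].$$
If some $s$-sparse $u,v$ are null at $p$ and have $|u^\top Wv|\ge\beta$, then $H(\xi)\in Z_\tau$. By Lemma 7, this happens for some tuple with probability at most $M^lC(\ell+\tau\ell^{-2q-1})$. Neither $M$ nor $C$ depends on $\ell$ or $\tau$. So choosing first $\ell$, and then $\tau$, makes this probability at most $\delta$.

Steps 3 and 4 give (8), with total failure probability at most $3\delta$. Rescaling $\delta$ proves Claim$_l$. ∎

### 2.4 Lipschitz Functions of Ensembles

Theorem 3 controls the correlation of the residual with products of polynomials. We extend this to Lipschitz functions of polynomials by using random restrictions.

**Lemma 8.** *For all $k,L,\epsilon$ there are constants $d\ge q$ and $\eta>0$ with the following property. Let $P=(P_1,\dots,P_k)$ be $(s,q)$-polynomials of variance at most $1$, and let $\psi:\mathbb R^k\to[-1,1]$ be $L$-Lipschitz. If $r$ takes values in $[-2,2]$ and $\|r\|_{d,s}\le\eta$, then $|\mathbb E[r\,\psi(P)]|\le\epsilon$.*

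*Proof.* Convolve $\psi$ with a narrow Gaussian. At a cost of $\epsilon/3$, we may then assume that its derivatives of each order are bounded by constants. Let $h=\psi(P)$ and $\iota_i=\sum_a\mathrm{Inf}_i(P_a)$. Then $\sum_i\iota_i\le kq$ and $\mathrm{Inf}_i(h)\le L^2\iota_i$.

Put $c_j=\sum_{|A|=j}\hat r(A)\hat h(A)$, so that $\mathbb E[rh]=\sum_jc_j$ and $\sum_j|c_j|\le2$. For a large constant $t$,
$$\sum_{j>t}|c_j|\le2L\sqrt{kq/t}\le\epsilon/3.$$
It remains to bound $\Phi(1)$, where $\Phi(\rho)=\sum_{j\le t}c_j\rho^j$.

Let $S$ contain each coordinate independently with probability $\rho$, and let $r_S=\mathbb E[r\mid x_S]$. Then $\mathbb E_S\mathbb E[r_Sh]=\sum_jc_j\rho^j$, which is within $2\rho^{t+1}$ of $\Phi(\rho)$.

Let $S_1=\{i\in S:\iota_i>\rho\}$ and $S_2=S\setminus S_1$, and note that $|S_1|\le kq/\rho$. Write $P=P^\circ+P'$, where $P'$ collects the monomials that meet $S_2$. Expand $\psi(P^\circ+P')$ around $P^\circ$ to order $2t+1$. By hypercontractivity, the expected remainder is at most
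$$C\,\mathbb E|P'|^{2t+2}\le C'\Big(\sum_{i\in S_2}\iota_i\Big)^{t+1}.$$
The variable $\rho^{-1}\sum_{i\in S_2}\iota_i$ is a sum of independent terms in $[0,1]$, with mean at most $kq$. Its moments are therefore bounded independently of $\rho$. After averaging over $S$, the remainder contributes at most $C\rho^{t+1}$.

Now fix $S$ and the coordinates outside $S$. Each Taylor term is a bounded function of $x_{S_1}$, times at most $2t+1$ of the restricted polynomials $P'_a$. Expand the first factor in the monomials $z_A$ with $A\subseteq S_1$, which are products of blocks of degree one. Split each restricted $P'_a$ into its homogeneous parts, which are $s$-sparse.

For any function $\phi$ of $x_S$ we have $\mathbb E[r_S\phi]=\mathbb E[r\phi]$. Suppose that $d\ge kq/\rho+(2t+1)q$. Then Lemma 2 bounds the correlation of each Taylor term with $r_S$ by $C_\rho\eta$, times the product of the $L^2$ norms of its restricted polynomials. By Hölder's inequality and hypercontractivity, this product has bounded mean over the coordinates outside $S$. Thus
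$$|\Phi(\rho)|\le C\rho^{t+1}+C_\rho\eta,$$
where $C$ does not depend on $\rho$.

Lagrange interpolation at $\rho_0,2\rho_0,\dots,(t+1)\rho_0$ gives
$$|\Phi(1)|\le C\rho_0^{-t}\max_{1\le j\le t+1}|\Phi(j\rho_0)|\le C'\rho_0+C'_{\rho_0}\eta.$$
Choose $\rho_0$, then $d$, and then $\eta$, so that this is at most $\epsilon/3$. ∎

*Proof (of Theorem 1).* By (4) and hypercontractivity, the polynomials $P_{ji}$ have bounded variance under $\mathcal D_\mu$. Rescale them and apply Lemma 8 with accuracy $\epsilon/(8L)$. For suitable $d$ and $\eta$, Theorem 3 then gives $|\mathbb E[rh]|\le\epsilon/8$ for all competitors $h$ at once.

Pointwise, $(y-h)^2-(y-g)^2\ge2(y-g)(g-h)$. Hence
$$\mathbb E(y-g)^2\le\mathbb E(y-h)^2+2\eta+\epsilon/4.$$
Both losses are bounded, so by (4), passing to $\mathcal D_p$ costs at most $C\eta$. Taking $\eta$ small enough completes the proof. ∎

### 2.5 Votes

A vote need not have a margin. We show that it nevertheless agrees on most inputs with a Lipschitz function of a bounded number of sparse polynomials. The proof follows the regularity lemma of Diakonikolas, Servedio, Tan and Wan [14]. We include it because our biases are unequal.

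**Lemma 9.** *For all $k,\epsilon$ there are constants $k',L$ with the following property. Every $(k,s,q)$-vote agrees, outside an event of probability at most $\epsilon$, with some $\psi(Q_1,\dots,Q_{k'})$. Here $\psi:\mathbb R^{k'}\to[-1,1]$ is $L$-Lipschitz, and the $Q_i$ are $(s,q)$-polynomials of variance at most $1$.*

*Proof.* The multilinear extension of $G$ is $\sqrt k$-Lipschitz and bounded by $1$ on $[-1,1]^k$. So, after replacing $\epsilon$ by $\epsilon/k$, it suffices to treat a single function $\mathrm{sign}\,P$.

Call a polynomial $P$ *spread* if $\Pr[|P|<\kappa\sqrt{\mathrm{Var}P}]\le\epsilon/2$. For a small enough constant $\kappa$, each of the following conditions implies that $P$ is spread:

1. $\max_i\mathrm{Inf}_i(P)\le\kappa\,\mathrm{Var}P$, by invariance and anti-concentration.
2. $\sqrt{\mathrm{Var}P}\le\kappa|\mathbb EP|$, by Chebyshev's inequality.

If $Y$ is a sum of squares of polynomials of degree at most $q$, then hypercontractivity gives $\mathbb EY^2\le C(\mathbb EY)^2$. By the Paley–Zygmund inequality, $\Pr[Y\ge\mathbb EY/2]\ge2c_0$ for a constant $c_0>0$.

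We claim that for every $P$ there is a set of at most $N$ coordinates, with $N$ constant, such that fixing them at random leaves a spread polynomial with probability at least $c_0$. Order the coordinates so that the influences satisfy $\iota_1\ge\iota_2\ge\cdots$, and put $\iota_i=0$ for $i>n$. Let $T_j=\sum_{i>j}\iota_i$, and let $\theta$ be a small constant.

Suppose first that $\iota_{j+1}\le\theta T_j$ for some $j<N$, and fix the first $j$ coordinates at random. If $T_j=0$, the restriction is constant and hence spread. Otherwise, let $\iota'_i$ be its influences. Each $\iota'_i$ is a sum of squares with mean $\iota_i$. So
$$\Pr\Big[\sum_{i>j}\iota'_i\ge T_j/2\Big]\ge2c_0,\qquad\mathbb E\sum_{i>j}(\iota'_i)^2\le C\theta T_j^2.$$
With probability at least $c_0$, the restriction thus has variance at least $T_j/(2q)$ and influences at most $T_j\sqrt{C\theta/c_0}$. For small $\theta$, it satisfies condition 1.

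If there is no such $j$, then $T_N\le(1-\theta)^Nq\,\mathbb EP^2$. Fix the first $N$ coordinates at random. The variance of the restriction has expectation at most $T_N$. Its squared mean has expectation at least $\mathbb EP^2-T_N$. For large $N$, with probability at least $c_0$, the variance is at most $T_N/c_0$ and the squared mean is at least $\mathbb EP^2/4$. Then condition 2 holds, and the claim is proved.

Apply the claim recursively to the restrictions that are not spread. After a constant number of stages we obtain a decision tree of constant depth. With probability at least $1-\epsilon/2$, an input reaches a leaf $a$ whose restriction $P_a$ is spread.

Define $\tilde h$ leaf by leaf. If $P_a$ is constant, let $\tilde h=\mathrm{sign}\,P_a$. Otherwise, let $\tilde h=\mathrm{clip}\big(P_a/(\kappa\sqrt{\mathrm{Var}P_a})\big)$. Then $\Pr[\tilde h\ne\mathrm{sign}\,P]\le\epsilon$.

The function $\tilde h$ depends only on the variables $z_i$ queried in the tree and on the polynomials $(P_a-\mathbb EP_a)/\sqrt{\mathrm{Var}P_a}$. These form a bounded number of $(s,q)$-polynomials of variance $1$. The two values of each $z_i$ differ by at least $2$. So the dependence is $1/\kappa$-Lipschitz on the set where the $z_i$ take these values. Extend it to a Lipschitz function on the whole space, and clip. ∎

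*Proof (of Theorem 2).* Apply Lemma 9 with $\epsilon/16$. Then apply Lemma 8 with the resulting $k',L$ and accuracy $\epsilon/4$. For suitable $d$ and $\eta$, Theorem 3 gives $|\mathbb E[rh]|\le\epsilon/2$ for every $(k,s,q)$-vote $h$. Therefore
$$\mathbb E[y\,\mathrm{sign}\,g]\ge\mathbb E|g|-\eta\ge\mathbb E[gh]-\eta\ge\mathbb E[yh]-\eta-\epsilon/2.$$
By (4), passing to $\mathcal D_p$ costs at most $C\eta$. Since $\mathcal L_{\mathcal D_p}(h)=(1-\mathbb E_{\mathcal D_p}[yh])/2$, taking $\eta$ small enough completes the proof. ∎
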